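\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Cov}{\mathbf{Cov}}

\title{Adaptive Importance Sampling\\ with Gaussian Mixtures in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that some unknown mixture of $k$ Gaussians is a good importance sampling
distribution for a given integrand. We show how to find a mixture that is as good, up to
a polynomial, in time polynomial in the dimension, in $k$, and in the relative second
moment of the unknown mixture. The method uses evaluations of the integrand and pilot
samples whose law is correct within a polynomial factor. The integrand need only be
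measurable, and the components may overlap and have unrelated, badly conditioned
covariances. The quality of the mixture found does not depend on the dimension.
\end{abstract}

\section{Introduction}

We wish to estimate $I=\int\phi(x)f(x)\,dx$, where $f$ is a density on $\R^d$. Put
\[
g=|\phi|f,\qquad \bar I=\int g\in(0,\infty),\qquad \pi=g/\bar I .
\]
Importance sampling from a density $q$ uses
\[
\hat I_n=\frac1n\sum_{i=1}^n\frac{\phi(X_i)f(X_i)}{q(X_i)},\qquad X_i\sim q,
\]
whose per-sample variance is $\bar I^2\int\pi^2/q-I^2$. Adaptive importance sampling
looks for a member of a parametric family that makes $\int\pi^2/q$ small.

Ryu and Boyd \cite{ryu} showed that over an exponential family this is a convex problem,
and that stochastic gradient descent attains the best variance asymptotically. Two
difficulties remain. Their error term involves fourth moments of the weights over the whole
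parameter set, and these are typically exponential in $d$. Also, a multimodal integrand
calls for a mixture, a case they raise in closing, and fitting the components of a mixture
is not a convex problem. So we ask whether the mere existence of a good mixture lets us
find one efficiently.

We make two assumptions. The numbers $k,\rho,M,b\ge1$ in them are known.
\begin{itemize}
\item[(A1)] Some mixture $q^\star$ of $k$ Gaussians $\gamma_j=N(\mu_j,\Sigma_j)$ has
$\int\pi^2/q^\star\le\rho$. Its parameters satisfy $|\mu_j|^2\le2^b$ and
$2^{-b}\Id\preceq\Sigma_j\preceq2^b\Id$.
\item[(A2)] We can evaluate $g$, and we can draw independent \emph{pilot} points from an
unknown density $\tilde\pi$ with $\pi/M\le\tilde\pi\le M\pi$.
\end{itemize}
The number $b$ plays the role of a bit length. Assumption (A2) describes a preliminary
simulation that reaches all the modes but may weight them badly. Without pilot points the
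problem takes exponential time even for $k=1$ (\S\ref{s-remarks}).

We show that in time polynomial in $d,b,k,\rho,M$, and $1/\epsilon$ one can find a
Gaussian mixture $q$ for which the unbiased estimator $\hat I_n$ satisfies
\begin{equation}\label{e-main}
\E|\hat I_n-I|\le\Big(2\epsilon+\sqrt{\Lambda/n}\Big)\bar I,
\qquad \Lambda=(2k\rho M/\epsilon)^{O(1)} .
\end{equation}
The dimension affects the cost of adaptation but not the number of samples needed
afterwards. Note that $\pi$ need not be close to a mixture. It may be $q^\star$
conditioned on any set of probability $1/\rho$, so it need not be smooth, and its support
may have exponentially many pieces.

The proof rests on two ideas. The first is that a single Metropolis test on four pilot
points isolates a part of $\pi$ on which all components have nearly the same covariance.
The second is that we can then find directions in which this covariance is much smaller
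than that of the population. A noisy observation along such a direction mainly reveals
which component a point belongs to. There is only a logarithmic amount of such information,
so these observations can discard only a polynomial factor of the mass. When no such
direction is left, one Gaussian can be read off.

\section{A common covariance}\label{s-tied}

Let $L=\log(4k\rho M)$. All implied constants are absolute, and \emph{polynomial} means at
most a constant power of $db\,e^L$. We write $D$ for relative entropy, $\Ent$ for Shannon
entropy, and $\BC(p,q)=\int\sqrt{pq}$. For positive definite matrices let
$\delta(S,S')=\log\det\frac{S+S'}2-\frac12\log\det(SS')$. Then
\begin{equation}\label{e-bc}
-\log\BC\big(N(m,S),N(m',S')\big)=\tfrac14(m-m')^T(S+S')^{-1}(m-m')+\tfrac12\delta(S,S'),
\end{equation}
and $\sqrt\delta$ is a metric by a theorem of Sra \cite{sra}.

For a random variable $\xi$, write $\xi\lesssim L$ if $\E e^{\xi/\kappa}\le e^{\kappa L}$
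for an absolute constant $\kappa$. This implies $\E\xi\le O(L)$, and
$\xi\le O(L+\log(1/\eta))$ with probability at least $1-\eta$. The relation is preserved by
sums, by conditional expectations, and by any change of law with density at most
$e^{O(L)}$. By Markov's inequality, it also holds conditionally on any given variable,
with probability at least $0.99$.

Call a discrete random variable $A$ \emph{short} if $-\log\omega(A)\lesssim L$ for some
probability mass function $\omega$. Then $\Ent(A)=O(L)$. A pair of short variables is
short.

\begin{lm}\label{l-union}
Let $W$ have density $p$, let $A$ be short, and let $q_a\ge0$ satisfy $\int q_a\le1$ for
each $a$. Whatever the joint law of $A$ and $W$, we have $\log(q_A(W)/p(W))\lesssim L$.
\end{lm}
\begin{proof}
We have $q_A(W)\le\omega(A)^{-1}\sum_a\omega(a)q_a(W)$, and
$\E\sum_a\omega(a)q_a(W)/p(W)\le1$.
\end{proof}

The next lemma is a computation, given in the appendix.

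\begin{lm}\label{l-gauss}
(a) If $p=N(m,S)$, $p'=N(m',S')$, and $S\preceq2S'$, then
$\log\int p^{3/2}p'^{-1/2}\le O(D(p\|p'))$.

(b) Let $S'\succeq a\,\Id$ with $a>0$, and let $S^+$ be $S$ with its eigenvalues below $a$
raised to $a$. Then
\[
2D\big(N(0,S)\|N(0,S')\big)\le\|S^+-S'\|_F^2/(2a^2)+\textstyle\sum_i\log_+(a/\lambda_i(S)).
\]
\end{lm}

A weight $w:\R^d\to[0,1]$ defines two densities, $\nu\propto w\pi$ and
$\tilde\nu\propto w\tilde\pi$, whose ratio lies in $[M^{-2},M^2]$. We can evaluate $\nu$ up
to a constant, and we can sample $\tilde\nu$ by rejection. We call $w$ \emph{tied} if
$\int w\pi\ge e^{-O(L)}$ and there are a matrix $\Sigma\succeq2^{-b}\Id$ and a
\emph{center} $C=C(X)\in\R^d$ such that, for $X\sim\nu$,
\begin{equation}\label{e-tied}
C\text{ is short},\qquad\log\frac{\nu(X)}{N(X;C,\Sigma)}\lesssim L .
\end{equation}
Property \eqref{e-tied} is affine invariant. If $w$ is tied, $w'\le w$, and
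$\int w'\pi\ge e^{-O(L)}$, then $w'$ is tied with the same $C$ and $\Sigma$.

Let $H$ be the orthogonal involution of $(\R^d)^4$ that keeps $x_1+x_2$ and $x_3+x_4$ and
exchanges $x_1-x_2$ with $x_3-x_4$. Every block of $H\mathbf x$ has the form
$(\pm x_1\pm x_2\pm x_3\pm x_4)/2$. The \emph{exchange test} draws quadruples of pilot
points until one is accepted, where $\mathbf x$ is accepted with probability
\[
a(\mathbf x)=\min\{1,\,g^{\otimes4}(H\mathbf x)/g^{\otimes4}(\mathbf x)\}.
\]
It returns $w_0(x)=a(x,x_2,x_3,x_4)$, which we set to zero where $g(x)=0$.

\begin{thm}\label{t-tied}
A quadruple is accepted with probability at least $e^{-O(L)}$, and $w_0$ is tied with
probability at least $0.98$.
\end{thm}
\begin{proof}
Let $J(x)$ maximize $\gamma_j(x)$. Since $q^\star\le\gamma_J$, we have
$\int\pi^2/\gamma_J\le\rho$.

\emph{Acceptance.} By Jensen's inequality,
$\sum_j\BC(\pi,\gamma_j)\ge\E_\pi(\pi/\gamma_J)^{-1/2}\ge\rho^{-1/2}$. So some $j$ has
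$\BC(\pi,\gamma_j)\ge e^{-L}$. Let $\mathcal T$ be the integral operator with kernel
\[
\mathcal T(u,v)=\Big[\pi\Big(\frac{u+v}{\sqrt2}\Big)\pi\Big(\frac{u-v}{\sqrt2}\Big)\Big]^{1/2}.
\]
The sum and difference of two independent draws from $\gamma_j$ are independent, so the
corresponding kernel for $\gamma_j$ is a product of two unit vectors of $L^2$. Testing
$\mathcal T$ against them gives $\|\mathcal T\|_{\rm op}\ge\BC(\pi,\gamma_j)^2$. Hence
\[
\BC(\pi^{\otimes4},\pi^{\otimes4}\circ H)
=\int\mathcal T(u,v)\mathcal T(u',v')\mathcal T(u,v')\mathcal T(u',v)
=\|\mathcal T\mathcal T^*\|_{\rm HS}^2\ge e^{-8L}.
\]
As $\BC(p,q)^2\le2\int\min(p,q)$, we get $z:=\int a\,\pi^{\otimes4}\ge e^{-16L}/2$. The
acceptance probability $\tilde z$ is at least $z/M^4$.

\emph{Accepted points have close covariances.} Let
$\mathbf X\sim\Gamma=\min(\pi^{\otimes4},\pi^{\otimes4}\circ H)/z$. Let $\mathbf J$ and
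$\mathbf J'$ list the values of $J$ on the blocks of $\mathbf X$ and of $H\mathbf X$. Put
$p_{\mathbf j}=\bigotimes_i\gamma_{j_i}$ and $p'_{\mathbf j}=p_{\mathbf j}\circ H$. Both
$\Gamma/p_{\mathbf J}$ and $\Gamma/p'_{\mathbf J'}$, evaluated at $\mathbf X$, have mean at
most $\rho^4/z^2$. Lemma~\ref{l-union}, applied to the densities
$(p_{\mathbf j}p'_{\mathbf j'})^{1/2}/\BC(p_{\mathbf j},p'_{\mathbf j'})$, therefore gives
\[
-\log\BC(p_{\mathbf J},p'_{\mathbf J'})\lesssim L .
\]
Under $p'_{\mathbf j'}$, all four blocks have the \emph{same} covariance
$\frac14\sum_l\Sigma_{j'_l}$. Taking a marginal can only increase $\BC$, so \eqref{e-bc}
gives $\delta(\Sigma_{J_i},\frac14\sum_l\Sigma_{J'_l})\lesssim L$ for each $i$. By the
triangle inequality, $\delta(\Sigma_{J_1},\Sigma_{J_2})\lesssim L$.

This also holds for the accepted quadruple, whose density is at most $M^8\Gamma$. Its last
three points have density $(\int w_0\tilde\pi)\,\tilde\pi^{\otimes3}/\tilde z$, so
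$\int w_0\tilde\pi\ge\tilde z/100$ with probability at least $0.99$. Given them, the first
point has density $\tilde\nu_0\propto w_0\tilde\pi$. Put $\Sigma=\Sigma_{J(x_2)}$ and
$\delta_j=\delta(\Sigma_j,\Sigma)$. With probability at least $0.98$, then,
$\int w_0\pi\ge e^{-O(L)}$ and, for $X\sim\nu_0\propto w_0\pi$,
\begin{equation}\label{e-two}
\delta_{J(X)}\lesssim L,\qquad\log(\nu_0(X)/\gamma_{J(X)}(X))\lesssim L .
\end{equation}

\emph{Centers.} Fix $j$, and take coordinates in which $\mu_j=0$, $\Sigma=\Id$, and
$\Sigma_j=\mathrm{diag}(\lambda_i)$. Then
$\delta_j=\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}$. Let the $i$th coordinate of
$c_j(x)$ be the integer nearest $x_i$ if $\lambda_i>2$, and zero otherwise. Let $\omega_j$
be the law of $c_j$ under $\gamma_j$. For either of the functions
\[
\xi_j(x)=-\log\omega_j(c_j(x)),\qquad\xi_j(x)=\log\frac{\gamma_j(x)}{N(x;c_j(x),\Sigma)},
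\]
we claim that $\int\gamma_je^{\xi_j/2}\le e^{\kappa\delta_j}$ for an absolute $\kappa$. The
integral factors over coordinates. Suppose $\lambda_i>2$, so that the $i$th term of
$\delta_j$ is at least a constant times $1+\log\lambda_i$. For the first function the
factor is $\sum_n\sqrt{p_n}$, where $p_n$ is the law of the rounded coordinate. This is
$O(\sqrt{\lambda_i})$, by Cauchy--Schwarz with weights $1+n^2$. For the second function
the factor is at most $e^{1/16}$. Suppose instead that $\lambda_i\le2$. The first factor
is $1$, and the second is at most $\exp O(\lambda_i-1-\log\lambda_i)$ by
Lemma~\ref{l-gauss}(a). On $(0,2]$ we have
$\lambda-1-\log\lambda=O(\log\frac{1+\lambda}{2\sqrt\lambda})$, which proves the claim.

Lemma~\ref{l-union} with $q_j=\gamma_je^{\xi_j/2-\kappa\delta_j}$, together with
\eqref{e-two}, gives $\xi_J(X)\lesssim L$ under $\nu_0$. This is \eqref{e-tied} with
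$C=c_J(X)$ and $\omega=\frac1k\sum_j\omega_j$.
\end{proof}

\section{The method}\label{s-method}

The method has four routines, each calling the one before. None of them uses $C$ or
$\Sigma$. The sample sizes and the parameters $s_0,h,r,F_0,K_1,K_2,\vartheta$ are fixed in
\S\ref{s-analysis}.

\paragraph{Regenerate.}
The input is a density $p$ known up to a constant, one point $X\sim p$, and a covariance
$S$. Take coordinates in which $S=\Id$. For $i=1,\dots,d$, let $p_i$ be the density on
$\R^i$ proportional to $p(\cdot,X_{i+1},\dots,X_d)$. Draw $d$ points for $p_i$ by
importance resampling from $N((\hat m_{i-1},X_i),\Id)$, and let $\hat m_i$ be their
average; $\hat m_0$ is empty. Here each point is selected from its own batch of proposals,
with probability proportional to its importance weight. Return the $d$ points of the last
stage.

\paragraph{Scan.}
The input is a weight $w$ and coordinates in which $\tilde\nu$ is nearly isotropic. For
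$s>0$ let $\nu(x|y)\propto\nu(x)e^{-|x-y|^2/2s}$, and consider
\begin{equation}\label{e-exp}
X\sim\tilde\nu,\quad Z\sim N(0,\Id),\quad Y=X+\sqrt sZ,\quad
X'\sim\nu(\cdot|Y),\quad Z'=(Y-X')/\sqrt s .
\end{equation}
Let $B(s)$ be the symmetric part of $\E Z'Z^T$. If $\nu$ were Gaussian with covariance
$\Sigma$, this would equal
\[
B_\Sigma(s)=s(\Sigma+s\Id)^{-1},
\]
whose large eigenvalues mark the directions of variance below $s$. Write $[B]_{a}^{a'}$
for $B$ with its eigenvalues clipped to $[a,a']$.

The scan builds a symmetric step function $\hat B$ on the grid $s_i=s_0e^{ih}$, with
$\hat B=0$ on $(0,s_0]$. Its value on $(s_i,s_{i+1}]$ is a Monte Carlo estimate of
$B(s_i)$. To draw $X'$ at level $s$, we call Regenerate on $\nu(\cdot|Y)$ with the point
$X$ and the covariance
\[
\hat S(s)=s\big(\Id-[\hat B(s)]_0^{1/2}\big).
\]
Let $n(t)$ count the eigenvalues of $\hat B(t)$ that are at least $1/4$. There are two
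exits.
\begin{itemize}
\item \emph{Thin.} If $\int_0^sn(t)\,dt/t$ reaches $K_2L$ at some $s\le1/100$, stop there.
Draw $t\in(0,s]$ with density $n(t)/(K_2Lt)$. Return a uniformly chosen vector $u$ among
$n(t)$ orthonormal eigenvectors for the counted eigenvalues.
\item \emph{Thick.} Otherwise draw $s$ log-uniformly from $[1/(100e),1/100]$, and put
$\check B=[\hat B(s)]_{s/(2+s)}^{1/2}$. Draw a new pair $(X,Y)$, and let $\bar X'$ be the
average of $d$ draws of $X'$. Return
\[
G=N(\hat\mu,\hat\Sigma),\qquad\hat\mu=Y-\check B^{-1}(Y-\bar X'),\qquad
\hat\Sigma=s(\check B^{-1}-\Id).
\]
\end{itemize}

\paragraph{Localize.}
Obtain $w_0$ from the exchange test, and draw one point $X^\circ\sim\tilde\nu_0$. We keep a
function $v$, initially $1$, and a matrix $F$ of order $d+1$, initially $F_0$. The current
weight is $w=e^{-K_1L}vw_0$. Write $\underline x=(1,x)$ and
$\ell(x)=\underline x^TF^{-1}\underline x$. Each round has four steps.
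\begin{enumerate}
\item Set $v(x)=0$ wherever $\ell(x)>r^2$ or $v(x)>e^{K_1L}$. Abort if $v(X^\circ)=0$.
\item Let $\hat F$ be the average of $\underline X\,\underline X^T$ over fresh draws from
$\tilde\nu$. If $\hat F\not\succeq F/2$, replace $F$ by $(F+\hat F)/2$ and end the round.
\item Run Scan in affine coordinates in which $\hat F=\Id$. If it returns $G$, stop and
return $G$.
\item If it returns $u$, put $\psi(x)=u^Tx/(2r)$ in those coordinates. Draw $\beta=\pm1$
with mean $\psi(X^\circ)$, and multiply $v$ by $1+\beta\psi$.
\end{enumerate}
If the routine aborts or exceeds a polynomial time limit, it returns $N(0,\Id)$.

\paragraph{Cover.}
Start with $U=\R^d$. For $t=1,\dots,n_0$, run Localize for the integrand $g1_U$, rejecting
pilot points outside $U$, and call the result $G_t$. Draw $W_t\sim G_t$, put
$\tau_t=g(W_t)/(\vartheta^2G_t(W_t))$, and remove $\{g\le\tau_tG_t\}$ from $U$. Return
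$q=\sum_t\tau_tG_t/\sum_t\tau_t$, or $N(0,\Id)$ if every $\tau_t$ vanishes.

\section{Analysis}\label{s-analysis}

We count evaluations of $g$, pilot draws, and operations on real numbers. Among the latter
we allow elementary functions, uniform and normal draws, and eigendecompositions.

\begin{thm}\label{t-main}
Assume (A1) and (A2), and let $0<\epsilon<1$. There is $\Lambda=(2k\rho M/\epsilon)^{O(1)}$
such that Cover costs $(db\Lambda)^{O(1)}$ and returns a mixture $q$ of at most $\Lambda$
Gaussians which, with probability at least $1-\epsilon$, satisfies
\[
\pi\{x:\pi(x)>\Lambda q(x)\}\le\epsilon .
\]
For such a $q$, \eqref{e-main} holds for every $n$, and importance resampling from
$\lceil\Lambda/\epsilon\rceil$ draws of $q$ gives a point within total variation
$2\epsilon$ of $\pi$.
\end{thm}

We take the routines in order. The proof of the first lemma is deferred to the appendix.

\begin{lm}\label{l-regen}
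Let $R\ge1$ and $0<\eta<1/2$, and run Regenerate with batches of size $(R/\eta)^{O(1)}$. If
$p\{p>RN(m,S)\}\le\eta_0$ for some unknown $m$, then $X$ and the $d$ returned points are
jointly within total variation $O(d^2(\eta+\eta_0))$ of independent draws from $p$.
\end{lm}

To apply it, we show that the posteriors of a tied population have a good Gaussian
proposal of known covariance. Under the prior $N(c,\Sigma)$, the posterior given $Y=y$ is
$N(a_c(y),S)$, where
\[
a_c(y)=y-B_\Sigma(s)(y-c),\qquad S=s(\Id-B_\Sigma(s)).
\]
Let $m(y)$ be the mean of $\nu(\cdot|y)$, and put
$T_\Sigma(s)=\sum_i\log_+(s/\lambda_i(\Sigma))$.

\begin{lm}\label{l-post}
Let $w$ be tied, $s>0$, $X\sim\nu$, and $Y=X+\sqrt sZ$. Let $C'$ be the center of a second
posterior draw, independent of $X$ given $Y$.

(a) We have $|m(Y)-a_C(Y)|^2/s\lesssim L$.

(b) If $\hat B(s)$ is fixed and $\|\hat B(s)-B_\Sigma(s)\|_F^2+T_\Sigma(s)=O(L)$, then
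\[
\log\frac{\nu(X|Y)}{N(X;a_{C'}(Y),\hat S(s))}\lesssim L .
\]
\end{lm}
\begin{proof}
Rescale so that $s=1$. Let $p$ be the density of $Y$, and let $n_c=N(c,\Sigma+\Id)$. By
Bayes' rule,
\[
\log\frac{\nu(X)}{N(X;C,\Sigma)}=\xi_1+\xi_2,\qquad
\xi_1=\log\frac{p(Y)}{n_C(Y)},\quad\xi_2=\log\frac{\nu(X|Y)}{N(X;a_C(Y),S)} .
\]
Lemma~\ref{l-union}, with $W=Y$ and with $W=(X,Y)$, gives $-\xi_1\lesssim L$ and
$-\xi_2\lesssim L$. By \eqref{e-tied}, it follows that $\xi_1\lesssim L$ and
$\xi_2\lesssim L$.

Put $\Delta(c,c')=(c-c')^TB_\Sigma(c-c')$. By \eqref{e-bc},
$e^{\Delta/8}\sqrt{n_cn_{c'}}$ is a density. Apply Lemma~\ref{l-union} with $A=(C,C')$, and
use the bound on $\xi_1$ for both $C$ and $C'$. Since $0\preceq B_\Sigma\preceq\Id$, we get
\begin{equation}\label{e-near}
|a_C(Y)-a_{C'}(Y)|^2\le\Delta(C,C')\lesssim L .
\end{equation}

(a) Let $m_C=\E[X|Y,C]$. We have $-\log\Prob(C|Y)\lesssim L$, because $C$ is short and
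$\E[\omega(C)/\Prob(C|Y)]\le1$. Since $S\preceq\Id$,
\[
|m_C-a_C|^2\le2D\big(\nu(\cdot|Y,C)\|N(a_C,S)\big)
=2\E[\xi_2-\log\Prob(C|Y)\mid Y,C]\lesssim L .
\]
Now use $m(Y)-a_C=\E[(m_{C'}-a_{C'})+(a_{C'}-a_C)\mid Y,C]$, Jensen's inequality, and
\eqref{e-near}.

(b) Clipping is a contraction in Frobenius norm, and
$\sum_i\log_+(1/(2\lambda_i(S)))\le T_\Sigma(1)$. So Lemma~\ref{l-gauss}(b) gives
$D(N(a_c,S)\|N(a_{c'},\hat S))\le O(L)+\Delta(c,c')$. Since $S\preceq2\hat S$,
Lemma~\ref{l-gauss}(a) shows that for an absolute $\kappa$ the functions
\[
q_{c,c'}(x,y)=p(y)\,N(x;a_c(y),S)^{3/2}N(x;a_{c'}(y),\hat S)^{-1/2}\,e^{-\kappa(L+\Delta(c,c'))}
\]
have integral at most one. Let $\xi_3=\log[N(X;a_C,S)/N(X;a_{C'},\hat S)]$.
Lemma~\ref{l-union} gives $\frac12\xi_3-\xi_2-\kappa(L+\Delta)\lesssim L$. Hence
$\xi_3\lesssim L$, and $\xi_2+\xi_3\lesssim L$ as claimed.
\end{proof}

An error of $O(L)$ at each scale would be too large for the thin exit. The next lemma shows
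that $O(L)$ also bounds the total over all scales. From here on, $X\sim\tilde\nu$, and
$\tilde\nu_C$ is the law of $X$ given $C$. Define
\[
\bar C=\E[X|C],\qquad\bar\Sigma=\E(X-\bar C)(X-\bar C)^T,\qquad
\bar a=Y-B_{\bar\Sigma}(s)(Y-\bar C),
\]
and put $e(s)=\E|m(Y)-a_C(Y)|^2/s$ and $\bar e(s)=\E|m(Y)-\bar a|^2/s$. Moment matching
minimizes cross-entropy, so
\begin{equation}\label{e-kl}
\E D(\tilde\nu_C\|N(\bar C,\bar\Sigma))\le\E D(\tilde\nu_C\|N(C,\Sigma))
=\Ent(C)+\E\log\frac{\tilde\nu(X)}{N(X;C,\Sigma)}=O(L).
\end{equation}

\begin{lm}\label{l-B}
If $w$ is tied, then
\[
\|B(s)-B_\Sigma(s)\|_F^2\le e(s)=O(L),\qquad\|B(s)-B_{\bar\Sigma}(s)\|_F^2\le\bar e(s),
\]
\[
\int_0^\infty(e(s)+\bar e(s))\frac{ds}s=O(L),\qquad\Big\|s\frac{dB}{ds}\Big\|_F=O(M^2d^2).
\]
\end{lm}
\begin{proof}
Since $Z$ is independent of $(X,C)$, we have $B_\Sigma(s)=\E[(Y-a_C)Z^T]/\sqrt s$. Thus
$B-B_\Sigma$ is the symmetric part of $\E[(a_C-m(Y))Z^T]/\sqrt s$, and Bessel's inequality
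bounds its squared norm by $e(s)$. The same argument applies to $\bar\Sigma$.
Lemma~\ref{l-post}(a) and $\tilde\nu\le M^2\nu$ give $e(s)=O(L)$.

For the integral we use Verd\'u's mismatched estimation formula \cite{verdu}. If $P,Q$ on
$\R^d$ have finite second moments, and $m_P,m_Q$ are the posterior means of $X$ given
$Y=X+\sqrt sZ$ under these priors, then
\[
\int_0^\infty\E_P|m_P(Y)-m_Q(Y)|^2\,\frac{ds}{s^2}=2D(P\|Q).
\]
Take $P=\tilde\nu_C$, let $Q$ be each of $\nu$, $N(C,\Sigma)$, and $N(\bar C,\bar\Sigma)$,
and average over $C$. The three divergences are $O(L)$, by \eqref{e-kl} and
$\E D(\tilde\nu_C\|\nu)\le\Ent(C)+2\log M$. The triangle inequality gives the bound.

Finally, differentiate the joint density of $(X,X',Y)$ in \eqref{e-exp}. This shows that
$s\,dB/ds$ is the symmetric part of
\[
\tfrac12\E\big[Z'Z^T\big(|Z|^2+|Z'|^2-\E[|Z'|^2\mid Y]-d-2\big)\big].
\]
If $X$ had law $\nu$, both $Z$ and $Z'$ would be standard normal. The change of law costs
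a factor of at most $M^2$.
\end{proof}

We also need two crude bounds. Put $b'=b+L+\log d$. If $\int w\pi\ge e^{-O(L)}$, then in the
original coordinates
\begin{equation}\label{e-crude}
\E_{\tilde\nu}|X|^2\le2^{O(b')},\qquad\Cov_{\tilde\nu}(X)\succeq2^{-O(b')}\Id .
\end{equation}
Indeed, $\int\chi\pi\le(\rho\int\chi^2q^\star)^{1/2}$ for every $\chi\ge0$. Taking
$\chi=|x|^2$ gives the first bound. Taking indicators shows that every slab of width
$2^{-\kappa b'}$ has $\tilde\nu$-mass at most $1/2$ when $\kappa$ is large, which gives the
second.

\begin{lm}\label{l-scan}
Let $w$ be tied, and suppose that $0.9\,\Id\preceq\Cov_{\tilde\nu}(X)\preceq1.1\,\Id$ in the
coordinates of the scan. Let $K_2$ be a large enough constant, and let $0<\eta<1/100$. Scan
can be run at polynomial expected cost, with polynomial dependence on $1/\eta$, so that the
following holds for all $\hat B$ outside an event of probability $\eta$. At the thin exit,
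$\E_u\,u^T\bar\Sigma u\le0.4$. At the thick exit, $\BC(\pi,G)\ge e^{-O(L)}$ with
probability at least $0.9$.
\end{lm}
\begin{proof}
By \eqref{e-crude}, $\Sigma\succeq2^{-O(b')}\Id$ in these coordinates. Choose
$s_0=2^{-O(b')}$, less than $1/1000$, so that $\|B_\Sigma(t)\|_F\le t/s_0$. Call an estimate
\emph{accurate} if its Frobenius error is at most $\sigma=(4\log(1/s_0))^{-1/2}$. Choose
$1/h$ polynomial, so that $B$ moves by at most $\sigma$ within a grid cell.

Suppose that the estimates defining $\hat B$ on $(0,s]$ are accurate. Then
$\|\hat B(t)-B(t)\|_F$ is at most $2\sigma$ for $t>s_0$, and at most $\sqrt{e(t)}+t/s_0$ for
$t\le s_0$. By Lemma~\ref{l-B},
\begin{equation}\label{e-int}
\|\hat B(s)-B_\Sigma(s)\|_F^2=O(L),\qquad
\int_0^s\|\hat B(t)-B_\Xi(t)\|_F^2\frac{dt}t\le\kappa_1L\quad(\Xi=\Sigma,\bar\Sigma),
\end{equation}
where $\kappa_1$ does not depend on $K_2$. Take $K_2=250\kappa_1$. Eigenvalues of $\Xi$ that
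are at most $t$ correspond to eigenvalues of $B_\Xi(t)$ that are at least $1/2$. By the
Hoffman--Wielandt inequality, there are at most $n(t)+16\|\hat B(t)-B_\Xi(t)\|_F^2$ of them.
Integrating against $dt/t$ shows that, as long as the scan has not stopped,
\begin{equation}\label{e-T}
T_\Sigma(s),\,T_{\bar\Sigma}(s)\le(K_2+16\kappa_1)L .
\end{equation}

\emph{The next estimate is accurate.} By \eqref{e-int} and \eqref{e-T},
Lemma~\ref{l-post}(b) applies at level $s$. For $X\sim\nu$, the ratio in that lemma exceeds
$R=(e^L/\eta')^{O(1)}$ with probability at most $\eta'$. Given $(Y,C')$, the point $X$ is an
exact draw from $\nu(\cdot|Y)$. Apply Lemma~\ref{l-regen} conditionally, with
$m=a_{C'}(Y)$, and average. The simulated draws are then within total variation
$O(d^2\eta')$ of exact ones, jointly with $(X,Y)$. For $X\sim\tilde\nu$ the error is
$O(M^2d^2\eta')$. With exact draws, $\E\|Z'Z^T\|_F^2=O(M^2d^2)$, so Chebyshev's inequality
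gives accuracy with polynomially many samples. Choose the sample size first and then
$\eta'$. By induction over the polynomially many grid points, all estimates are accurate
with probability at least $1-\eta$.

\emph{Thin exit.} Let $\hat B(t)u=\lambda u$ with $\lambda\ge1/4$ and $|u|=1$. Let $\Pi$
project onto the eigenvectors of $\bar\Sigma$ with eigenvalue above $7t$. On the range of
$\Pi$ we have $B_{\bar\Sigma}(t)\preceq\Id/8$, and
$\Pi(\hat B-B_{\bar\Sigma})u=(\lambda\Id-B_{\bar\Sigma})\Pi u$. So
$|\Pi u|\le8|(\hat B-B_{\bar\Sigma})u|$. Since $\bar\Sigma\preceq\Cov(X)\preceq1.1\,\Id$,
\[
u^T\bar\Sigma u\le7t+71\,|(\hat B(t)-B_{\bar\Sigma}(t))u|^2 .
\]
By \eqref{e-int}, the average over $t$ and $u$ is at most $0.07+71\kappa_1/K_2<0.4$.

\emph{Thick exit.} At a cost of $0.01$ in probability, we may take the posterior draws to be
exact. The level $s$ lies between two constants. By Lemma~\ref{l-B} and \eqref{e-int}, both
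$\bar e(s)$ and $\|\hat B(s)-B_{\bar\Sigma}(s)\|_F^2$ have mean $O(L)$ over $s$.

Let $\bar\Sigma^+$ be $\bar\Sigma$ with its eigenvalues below $s$ raised to $s$. Then
$B_{\bar\Sigma^+}=[B_{\bar\Sigma}]_{s/(2+s)}^{1/2}$, so
$\|\check B-B_{\bar\Sigma^+}\|_F\le\|\hat B-B_{\bar\Sigma}\|_F$. Comparing eigenvalues gives
$\|B_{\bar\Sigma^+}-B_{\bar\Sigma}\|_F^2\le T_{\bar\Sigma}(s)$. The matrices $\check B$,
$B_{\bar\Sigma^+}$, and $\hat\Sigma$ have inverses of norm $O(1)$. With \eqref{e-T} and
Lemma~\ref{l-gauss}(b), these facts give
\[
\E\|\check B-B_{\bar\Sigma}\|_F^2=O(L),\qquad
\E D\big(N(0,\bar\Sigma)\|N(0,\hat\Sigma)\big)=O(L).
\]
Let $C$ be the center of the newly drawn $X$. Then
\[
\check B(\hat\mu-\bar C)=(\check B-B_{\bar\Sigma})(Y-\bar C)+(m(Y)-\bar a)+(\bar X'-m(Y)).
\]
Each term has mean square $O(L)$. For the first, given $s$ the matrix is fixed and
$Y-\bar C$ has second moment matrix at most $2\Id$. The second contributes $s\bar e(s)$. The
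third contributes at most $s\E|Z'|^2/d$, and $\E e^{|Z'|^2/4}\le M^22^{d/2}$. Therefore, by
\eqref{e-kl},
\[
\E D(\tilde\nu_C\|G)=\E D(\tilde\nu_C\|N(\bar C,\bar\Sigma))
+\E D\big(N(0,\bar\Sigma)\|N(0,\hat\Sigma)\big)
+\tfrac12\E|\hat\Sigma^{-1/2}(\hat\mu-\bar C)|^2=O(L).
\]
Also $\E D(\tilde\nu_C\|\pi)=\Ent(C)+D(\tilde\nu\|\pi)=O(L)$. By Jensen's inequality,
\[
-2\log\BC(\pi,G)\le D(\tilde\nu_C\|\pi)+D(\tilde\nu_C\|G),
\]
and Markov's inequality finishes the proof.
\end{proof}

\begin{lm}\label{l-loc}
Localize has polynomial cost, and with probability at least $1/2$ it returns $G$ with
$\BC(\pi,G)\ge e^{-O(L)}$.
\end{lm}
\begin{proof}
Condition on a tied $w_0$. Let $E_0=O(L)$ be the bound on the entropy of $C$ under
$\tilde\nu_0$ given by Theorem~\ref{t-tied}, and choose $K_1$ with
$K_1L\ge500E_0+\sqrt{500E_0}$. This choice precedes that of $K_2$ and of every other
parameter.

The \emph{history} consists of everything generated except $X^\circ$ itself. Given the
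history and no abort, Bayes' rule shows that $X^\circ$ has the current density $\tilde\nu$.
Let $\zeta=\int v\tilde\nu_0$, and let $\zeta'$ be its value after a step. Step 1 is
survived with probability $\zeta'/\zeta$, and each sign in step 4 has probability
$\zeta'/(2\zeta)$. So $1\{\text{no abort}\}/\zeta$ is a supermartingale, and $\zeta$ falls
below $0.01$ before an abort with probability at most $0.01$. While $\zeta\ge0.01$, the
weight after step 1 is tied with the same $C$ and $\Sigma$.

Let $\bar F=\E_{\tilde\nu}\underline X\,\underline X^T$. Since $\ell\le r^2$ on the support
of $\tilde\nu$, polynomially many draws ensure
\begin{equation}\label{e-F}
\|F^{-1/2}(\hat F-\bar F)F^{-1/2}\|_{\rm op}\le1/(50(d+1))
\end{equation}
with any prescribed inverse polynomial failure probability. If also $\hat F\succeq F/2$,
then in the coordinates of step 3 the eigenvalues of $\bar F$, and hence those of its Schur
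complement $\Cov(X)$, lie in $[0.9,1.1]$. On the support, $1+|x|^2\le2r^2$, so $|\psi|<1$.
For the analysis, we stop the process when $\zeta<0.01$, when \eqref{e-F} fails, or when
the exceptional event of Lemma~\ref{l-scan} occurs.

\emph{Step 4.} By Pinsker's inequality and Lemma~\ref{l-scan}, the mutual information
between $C(X^\circ)$ and $(u,\beta)$, given the earlier history, is at least
\[
\tfrac12\E_u\mathbf{Var}\big(\E[\psi(X)|C]\big)
=\frac1{8r^2}\E_u\,u^T(\Cov(X)-\bar\Sigma)u\ge\frac1{16r^2}.
\]
By the chain rule, step 4 is executed at most $16r^2E_0$ times in expectation. Each
execution has $\E\psi(X^\circ)^2\le1.1/(4r^2)$ given the history, so
$\E\sum\psi(X^\circ)^2\le5E_0$. Now
\[
\log v(X^\circ)\le\sum\beta\psi(X^\circ)
=\sum\psi(X^\circ)^2+\sum(\beta-\psi(X^\circ))\psi(X^\circ).
\]
With $X^\circ$ added to the filtration, the last sum is a martingale of total variance at
most $5E_0$. By the inequalities of Markov and Doob, $v(X^\circ)$ ever exceeds $e^{K_1L}$
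with probability at most $0.02$.

\emph{Steps 1 and 2.} By \eqref{e-crude}, we can take $F_0=2^{O(b')}\Id$ so that initially
$\E\ell(X^\circ)\le1$. An update leaves $F\succeq\bar F/2$, and $\det\bar F=\det\Cov(X)$. So
$\log\det F\ge-E_1$ throughout, where $E_1=O(db')$. Define
\[
\Phi=\ell(X^\circ)+\log\det F+E_1\ge0
\]
while the process runs, and $\Phi=0$ afterwards. Steps 3 and 4 cannot increase $\Phi$. An
abort caused by $\ell(X^\circ)>r^2$ lowers it by at least $r^2$. At an update, let
$\lambda_i$ be the eigenvalues of $F^{-1}\hat F$, one of which is below $1/2$. By
\eqref{e-F} and $\log x\le x-1$, the conditional mean change of $\Phi$ is at most
\[
\frac1{50}+\sum_i\Big[\frac{\lambda_i(1-\lambda_i)}{1+\lambda_i}+\log\frac{1+\lambda_i}2\Big]
\le\frac1{50}-\sum_i\frac{(1-\lambda_i)^2}{2(1+\lambda_i)}\le-\frac1{20}.
\]
It follows that
\[
r^2\,\Prob(\text{abort caused by }\ell)+\tfrac1{20}\E[\text{number of updates}]\le O(db').
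\]
Take $r^2$ to be $100$ times the right side.

The expected number of rounds is thus polynomial, and it exceeds $100$ times its bound with
probability at most $0.01$. Choose the sample sizes so that \eqref{e-F} and the scans all
succeed, over that many rounds, with probability at least $0.99$. The function $v$ is
evaluated by replaying the rounds, and rejection sampling has rate at least $e^{-O(L)}$. So
a polynomial time limit adds at most $0.01$ to the failure probability. The failure
probabilities, including those of Theorem~\ref{t-tied} and of the thick exit, sum to less
than $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
If $\pi(U)>\epsilon$, then $g1_U$ satisfies (A1) and (A2) with $\rho/\epsilon^2$ and $M^2$,
and a pilot point lands in $U$ with probability at least $\epsilon/M$. Run Localize with
these parameters. By Lemma~\ref{l-loc}, there is $\alpha=(\epsilon/(2k\rho M))^{O(1)}$ such
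that $\int_U\sqrt{\pi G_t}\ge\alpha$ with probability at least $1/2$. Put
$\vartheta=\alpha^2/16$ and
\[
V=\{x\in U:\vartheta\le\pi(x)/G_t(x)\le1/\vartheta\}.
\]
The integral of $\sqrt{\pi G_t}$ over $U\setminus V$ is at most $2\sqrt\vartheta=\alpha/2$.
So on this event $\pi(V)G_t(V)\ge\alpha^2/4$. If $W_t\in V$, then
$\tau_t\ge\bar I/\vartheta$, and all of $V$ is removed. Hence every round that starts with
$\pi(U)>\epsilon$ removes expected mass at least $\alpha^2/8$. After
$n_0=\lceil16/(\alpha^2\epsilon)\rceil$ rounds, $\Prob(\pi(U)>\epsilon)\le\epsilon/2$.

Whatever $G_t$ is, $\E\tau_t=\bar I/\vartheta^2$. With
$\Lambda=2n_0/(\vartheta^2\epsilon)$, we have $\sum_t\tau_t\le\Lambda\bar I$ except with
probability $\epsilon/2$. Then outside the final $U$,
$g\le\sum_t\tau_tG_t\le\Lambda\bar Iq$. This proves the first claim.

For \eqref{e-main}, split the integrand according to whether $\pi\le\Lambda q$. The first
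part has per-sample second moment at most $\Lambda\bar I^2$. The second part and its
estimate each contribute at most $\epsilon\bar I$. The claim about resampling is
\eqref{e-sir} in the appendix.
\end{proof}

\section{Examples}

\paragraph{Volume of a nonconvex set.}
Let $Q$ be any measurable subset of a union of $k$ unknown ellipsoids $\mathcal E_j$, with
volume at least $\alpha$ times that of the largest. Write
$\mathcal E_j=\{x:(x-\mu_j)^T\Sigma_j^{-1}(x-\mu_j)\le d\}$, with parameters bounded as in
(A1). By Stirling's formula, $\gamma_j$ is at least a constant times
$1/(\sqrt d\,\mathrm{vol}\,\mathcal E_j)$ on $\mathcal E_j$. So (A1) holds for $g=1_Q$ with
$\rho=O(k\sqrt d/\alpha)$. Given membership tests and random points of $Q$ that are uniform
within a factor $M$, we can estimate its volume to relative error $\epsilon$ in time
polynomial in $d,b,k,M,1/\alpha$, and $1/\epsilon$. Random walk methods need only a
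starting point or a warm start, but they require convexity \cite{dfk} or isoperimetry
\cite{vw}. Here $Q$ may be totally disconnected.

\paragraph{Rare events.}
Let $f=N(0,\Id)$ and $\phi=1_Q$, where $Q$ lies in a union of halfspaces
$\{x:\mu_j^Tx\ge|\mu_j|^2\}$, $j\le k$, with $|\mu_j|\ge R$. This is the setting of
dominating points \cite{sadowsky}. On the $j$th halfspace, $f/N(\mu_j,\Id)\le e^{-R^2/2}$,
so (A1) holds with $\rho=ke^{-R^2/2}/I$. If the large deviations estimate $e^{-R^2/2}$ is
correct within a polynomial factor, then pilot failures and membership tests give $I$ in
polynomial time. The dominating points need not be known.

\section{Remarks, limitations, and variations}\label{s-remarks}

Earlier guarantees for adaptive importance sampling are mostly asymptotic \cite{portier},
or have constants that depend on moments of the weights under poor proposals
\cite{ryu,am}. The closest result for nonconvex families is that of Akyildiz
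\cite{akyildiz}, who minimizes the variance globally by Langevin dynamics, with constants
exponential in the dimension. The weights of given components can be tuned by convex
programming \cite{he}; for methods that also fit the components, see \cite{cappe,lorek}.
Fitting a proposal to pilot draws is established practice \cite{au,chan}. The sample size
needed once a proposal is given is characterized in \cite{cd,block}, and the conclusion of
Theorem~\ref{t-main} is a tail condition of the kind used there. We know of no earlier
method with polynomial cost under (A1) and (A2) alone.

Sampling from pilot points or warm starts is known to be efficient for mixtures whose
components satisfy Poincar\'e-type inequalities \cite{klv,lee}. Assumption (A1) gives no
such decomposition with few components. From samples alone, even an exact Gaussian mixture
with arbitrary covariances is known to be learnable in polynomial time only for fixed $k$
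\cite{bakshi,ck}, and there are statistical query and cryptographic obstructions
\cite{dks,clwe}. Polynomial dependence on $k$ is known for a common spherical covariance
\cite{do}. Our method escapes these obstructions by evaluating $g$ away from the samples.
A related search for Gaussian structure in quantum states is studied in \cite{bosonic}.

Several ingredients are borrowed. The exchange test is a quantitative use of the
Kac--Bernstein characterization of the Gaussian \cite{kac}, and it was suggested in part by
the use of sums and fibers in \cite{ggmt}. Step 4 of Localize is a linear-tilt localization
in the sense of Eldan and of Chen and Eldan \cite{eldan,ce}. Steps 1 and 2 adapt the
outlier removal of Dunagan and Vempala \cite{dv}. Regenerate combines self-reducibility
\cite{jvv} with the mean update of the cross-entropy method \cite{rubinstein}, and Cover is
a form of boosting.

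Two features of Theorem~\ref{t-main} cannot be removed. Take $d=1$ and
$n=\lfloor2^{b/2}\rfloor$, and choose $i$ uniformly from $\{0,\dots,n-1\}$. For
$g=1_{[i,i+1]}$, (A1) holds with $k=1$ and $\rho=O(1)$, yet without pilot points it takes
order $n$ evaluations to find the support. For $g=1_{[-1,0)}+n^{-1/3}1_{[i,i+1]}$, (A1)
holds with $k=2$ and $\rho=O(1)$. A method of polynomial cost is unlikely to see the second
interval, even with exact pilot points. For most $i$ it then gives that interval mass
$O(1/n)$, so that $\int\pi^2/q$ is at least of order $n^{1/3}$. Thus the exceptional set of
mass $\epsilon$ cannot be replaced by a polynomial bound on the variance.

Finally, we compete with the best mixture only up to a polynomial, whereas \cite{ryu}
attains the exact optimal constant for one exponential family. Our exponents are large, and
we do not claim that the method is practical. We do not know whether $\Lambda$ can be made
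linear in $\rho$ at polynomial cost.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{l-gauss}]
(a) After an affine change of coordinates, both sides are sums over coordinates. So take
$p=N(m,\lambda)$ and $p'=N(0,1)$, with $\lambda\le2$. Then
\[
\log\int p^{3/2}p'^{-1/2}=-\frac14\log\lambda-\frac12\log\frac{3-\lambda}2+\frac{3m^2}{4(3-\lambda)},
\qquad2D(p\|p')=\lambda-1-\log\lambda+m^2 .
\]
At $m=0$, both expressions vanish to second order at $\lambda=1$, and both are of order
$\log(1/\lambda)$ near zero. Hence their ratio is bounded on $(0,2]$.

(b) Since $S\preceq S^+$,
\[
2D(N(0,S)\|N(0,S'))\le2D(N(0,S^+)\|N(0,S'))+\log\det S^+-\log\det S .
\]
The first term on the right is the Bregman divergence of $-\log\det$, whose Hessian is at
most $a^{-2}$ on matrices $\succeq a\,\Id$.
\end{proof}

We next record the error of importance resampling. Take $n$ proposals from a positive
density $q$, with weights $W=p/q$. By Jensen's inequality, the selected point has density at
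least
\[
n\,p(x)\,\E\frac1{W(x)+W(X_2)+\dots+W(X_n)}\ge\frac{n\,p(x)}{W(x)+n-1}.
\]
So for every $R$, its total variation distance from $p$ is at most
\begin{equation}\label{e-sir}
p\{p>Rq\}+R/n .
\end{equation}
If all weights vanish, the selection may be arbitrary.

\begin{proof}[Proof of Lemma~\ref{l-regen}]
Take $S=\Id$. Put $\varphi_i=N(m_{\le i},\Id)$, $R'=R/\eta$, and
$\mathcal B_i=\{p_i>R'\varphi_i\}$. We have
$(p_i/\varphi_i)(X_{\le i})=(p/\varphi_d)(X)\,U_i$, where $U_i$ is the ratio of the marginal
densities of $X_{>i}$ under $\varphi_d$ and under $p$. Since $\E U_i\le1$,
\[
\E\,p_i(\mathcal B_i)=\Prob(X_{\le i}\in\mathcal B_i)\le\eta_0+\eta .
\]

Consider the ideal process in which, given $X$, all draws are exact and independent. Put
$t=4\log(2R'/\eta)$. For draws from $\varphi_i$, the variable $d|\hat m_i-m_{\le i}|^2$ would
be $\chi^2_i$, and $\E e^{\chi_i^2/4}=2^{i/2}$. So the probability that all $d$ draws avoid
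$\mathcal B_i$ and $|\hat m_i-m_{\le i}|^2>t$ is at most $R'^d2^{d/2}e^{-dt/4}\le\eta$. Also
$\Prob((X_i-m_i)^2>t)\le\eta_0+2Re^{-t/2}\le\eta_0+\eta$. Hence, except with probability
$O(d^2(\eta+\eta_0))$, every proposal mean $\theta_i=(\hat m_{i-1},X_i)$ satisfies
$|\theta_i-m_{\le i}|^2\le2t$.

For such a mean, $\int\varphi_i^2/N(\theta_i,\Id)\le e^{2t}$. With $R''=R'^2e^{2t}/\eta$,
Markov's inequality gives
\[
p_i\{p_i>R''N(\theta_i,\Id)\}
\le p_i(\mathcal B_i)+R'\,\varphi_i\{\varphi_i>(R''/R')N(\theta_i,\Id)\}
\le p_i(\mathcal B_i)+\eta .
\]
Use batches of size $\lceil R''/\eta\rceil=(R/\eta)^{O(1)}$. By \eqref{e-sir}, each draw at
stage $i$ can be coupled with an exact one, except with probability
$p_i(\mathcal B_i)+2\eta$. Coupling the real and ideal processes stage by stage, and summing
over the $d^2$ draws, proves the lemma.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{akyildiz} \"O.~D. Akyildiz. Global convergence of optimized adaptive importance
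samplers. arXiv:2201.00409, 2022.

\bibitem{am} \"O.~D. Akyildiz and J.~M\'iguez. Convergence rates for optimised adaptive
importance samplers. \emph{Statistics and Computing}, 31, 2021.

\bibitem{bosonic} A.~Arulandu, S.~Chen, Z.~Chen, J.~Li, and E.~Ma. Finding Gaussian
structure in bosonic states. arXiv:2610.06810, 2026.

\bibitem{au} S.~K. Au and J.~L. Beck. A new adaptive importance sampling scheme for
reliability calculations. \emph{Structural Safety}, 21, 1999.

\bibitem{bakshi} A.~Bakshi, I.~Diakonikolas, H.~Jia, D.~M. Kane, P.~K. Kothari, and S.~S.
Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. arXiv:2012.02119, 2020.

\bibitem{block} A.~Block and A.~Shetty. Partition function estimation under bounded
$f$-divergence. arXiv:2602.23535, 2026.

\bibitem{clwe} J.~Bruna, O.~Regev, M.~J. Song, and Y.~Tang. Continuous LWE. In
\emph{STOC}, 2021.

\bibitem{cappe} O.~Capp\'e, R.~Douc, A.~Guillin, J.-M. Marin, and C.~P. Robert. Adaptive
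importance sampling in general mixture classes. \emph{Statistics and Computing}, 18, 2008.

\bibitem{chan} J.~C.~C. Chan and D.~P. Kroese. Improved cross-entropy method for
estimation. \emph{Statistics and Computing}, 22, 2012.

\bibitem{cd} S.~Chatterjee and P.~Diaconis. The sample size required in importance
sampling. \emph{Annals of Applied Probability}, 28, 2018.

\bibitem{ck} S.~Chen and A.~Kalavasis. Learning Gaussian mixture models using PSD density
fitting. arXiv:2612.38154, 2026.

\bibitem{ce} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing
bounds for Markov chains. In \emph{FOCS}, 2022.

\bibitem{dks} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Statistical query lower bounds
for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS},
2017.

\bibitem{do} Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and
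polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

\bibitem{dv} J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional
spaces. \emph{Journal of Computer and System Sciences}, 68, 2004.

\bibitem{dfk} M.~Dyer, A.~Frieze, and R.~Kannan. A random polynomial-time algorithm for
approximating the volume of convex bodies. \emph{Journal of the ACM}, 38, 1991.

\bibitem{eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic
localization scheme. \emph{Geometric and Functional Analysis}, 23, 2013.

\bibitem{ggmt} W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao. On a conjecture of Marton.
\emph{Annals of Mathematics}, 201, 2025.

\bibitem{he} H.~Y. He and A.~B. Owen. Optimal mixture weights in multiple importance
sampling. Preprint, 2014.

\bibitem{jvv} M.~R. Jerrum, L.~G. Valiant, and V.~V. Vazirani. Random generation of
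combinatorial structures from a uniform distribution. \emph{Theoretical Computer Science},
43, 1986.

\bibitem{kac} M.~Kac. On a characterization of the normal distribution. \emph{American
Journal of Mathematics}, 61, 1939.

\bibitem{klv} F.~Koehler, H.~Lee, and T.-D. Vuong. Efficiently learning and sampling
multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.

\bibitem{lee} H.~Lee and M.~Santana-Gijzen. Sampling from multimodal distributions with
warm starts: non-asymptotic bounds for the reweighted annealed leap-point sampler.
arXiv:2512.17977, 2025.

\bibitem{lorek} P.~Lorek, R.~Nowak, R.~Topolnicki, T.~Trzci\'nski, and M.~Zi\c{e}ba. Robust
importance sampling for rare events via constrained Gaussian mixtures. arXiv:2610.07485,
2026.

\bibitem{portier} F.~Portier and B.~Delyon. Asymptotic optimality of adaptive importance
sampling. In \emph{NeurIPS}, 2018.

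\bibitem{rubinstein} R.~Y. Rubinstein. The cross-entropy method for combinatorial and
continuous optimization. \emph{Methodology and Computing in Applied Probability}, 1, 1999.

\bibitem{ryu} E.~K. Ryu and S.~P. Boyd. Adaptive importance sampling via stochastic convex
programming. arXiv:1412.4845, 2014.

\bibitem{sadowsky} J.~S. Sadowsky and J.~A. Bucklew. On large deviations theory and
asymptotically efficient Monte Carlo estimation. \emph{IEEE Transactions on Information
Theory}, 36, 1990.

\bibitem{sra} S.~Sra. Positive definite matrices and the S-divergence. \emph{Proceedings of
the American Mathematical Society}, 144, 2016.

\bibitem{vw} S.~S. Vempala and A.~Wibisono. The geometry of efficient nonconvex sampling.
arXiv:2603.25622, 2026.

\bibitem{verdu} S.~Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE
Transactions on Information Theory}, 56, 2010.

\end{thebibliography}
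\end{document}
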